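# Sharp convergence rates of the adaptive Levenberg-Marquardt method with Wolfe line search at nonzero-residual minimizers under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zheng, Chen and Ma proposed a Levenberg-Marquardt method with Wolfe line search whose parameter near stationary points is $\|J^TF\|^\delta$, $\delta\in[1,2]$. Under a gradient error bound, they obtained local quadratic convergence to zeros of $F$. We determine the worst-case rate under the same error bound when bounded iterates approach local minimizers with nonzero residual. If the Jacobian is Lipschitz continuous, the distance to the minimizers is $O(k^{-1/\delta})$, and suitable Wolfe steps attain this rate. Suppose also that $F$ has a Lipschitz second derivative and that, along the minimizers, the Jacobian has constant rank and its kernel lies in that of the Hessian. Then convergence is linear for $\delta\le 3/2$, whatever the size of the residual, and the distance is $O(k^{-1/(2\delta-3)})$ for $3/2<\delta\le2$. A quartic system of three equations with arbitrarily small residual attains the latter rate, from an open set of starting points and for every choice of Wolfe steps. For $\delta=2$, these iterates accumulate at every point of a circle.

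**Keywords:** Levenberg-Marquardt method; nonzero residual; Wolfe line search; error bound condition; lower bound

**Mathematics Subject Classification:** 65K05, 90C30

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with Jacobian $J$. The system

$$F(x)=0 \tag{1.1}$$

may become inconsistent after an arbitrarily small change in its data. One then seeks a minimizer of $\Phi=\frac12\|F\|^2$, whose gradient is $g=J^TF$. For both purposes, the Levenberg-Marquardt (LM) method uses the direction

$$d=-(J^TJ+\lambda I)^{-1}g,\qquad \lambda>0. \tag{1.2}$$

When $\|F\|$ provides a local error bound for (1.1), the method converges quadratically even to nonisolated solutions. Yamashita and Fukushima [11] proved this for $\lambda=\|F\|^2$, and Fan and Yuan [6] for $\lambda=\|F\|^\delta$ with $\delta\in[1,2]$. For small nonzero residuals, Bergou et al. [4] obtained linear convergence with $\lambda$ an adaptive multiple of $\|F\|^2$.

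Behling et al. [3] studied nonzero residuals under the gradient error bound

$$c\operatorname{dist}(x,X^*)\le\|g(x)\|, \tag{1.3}$$

where $X^*=\{x:g(x)=0\}$ and $c>0$. Their analysis concerns unit steps and requires $J(x)^TF(z)$ to be small for $z\in X^*$. When the rank of $J$ drops on $X^*$, they either keep $\lambda$ away from zero, or take $\lambda=\|g\|^\delta$ with $\delta\le1$ and assume $\|J(x)^TF(z)\|=O(\|x-z\|^{1+\delta})$. Filippozzi et al. [7] extended these results to singular scaling matrices and proved stationarity of limit points for a line search version.

Zheng, Chen and Ma [12] moved to the range $\delta\in[1,2]$, combining a Wolfe line search with the adaptive rule

$$\lambda=\min\{\|g\|^{\delta},\|g\|^{-\delta}\}. \tag{1.4}$$

Under (1.3), they obtained local quadratic convergence to solutions of (1.1). They also reported fast convergence on a nonzero-residual problem for $\delta=1$, $1.5$ and $2$. This raises the question of how much of their theory survives for nonzero residuals.

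We answer it for every $\delta\in(0,2]$. The table lists our bounds on $\operatorname{dist}(x_k,X^*)$ for bounded sequences that approach nonzero-residual local minimizers. Each power rate in it is attained.

| Hypotheses at the accumulation points | $0<\delta\le3/2$ | $3/2<\delta\le2$ |
|---|---|---|
| Lipschitz Jacobian and error bound (Assumption 2.1) | $k^{-1/\delta}$ | $k^{-1/\delta}$ |
| In addition, smoothness, rank and kernel conditions (Assumption 2.2) | R-linear | $k^{-1/(2\delta-3)}$ |

The second row is the main result. Unlike the results of [3, 7], it needs no smallness condition on the residual, and it allows the rank to drop on $X^*$ for exponents above one. The threshold $3/2$ cannot be raised by assuming polynomial data, a small residual or an exact line search. The iterates themselves converge for $\delta<2$, but they need not converge for $\delta=2$.

The upper bound in the first row follows from standard Wolfe estimates [9], and our convergence proof uses the Łojasiewicz length argument, as in Absil et al. [1]. The matching lower bound adapts the classical zigzag of steepest descent [2]. The mechanism behind the second row is related to an observation of Rebjock and Boumal [10]: near nonisolated minimizers, a small misalignment between the gradient and the Hessian eigenspaces can produce a long Newton step.

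Nonconvergence of line search methods has been exhibited before. Mascarenhas [8] used rotational symmetry and Whitney extension to make Gauss-Newton iterates approach a nonstationary cycle. Bolte and Pauwels [5] constructed convex functions of any finite smoothness on which steepest descent with exact line search does not converge. Our example is also rotationally symmetric, but it is polynomial, satisfies (1.3), and works for all Wolfe steps from an open set.

Section 2 contains the upper bounds. Sections 3 and 4 prove sharpness of the first and second rows, and Section 5 draws conclusions.

## 2. Convergence rates of the adaptive LM method

At a point $x\notin X^*$, let $d$ be given by (1.2) and (1.4), and put

$$\varphi(\alpha)=\Phi(x+\alpha d),\qquad D=-\varphi'(0)=-g^Td>0,\qquad \Delta=\varphi(0)-\varphi(\alpha).$$

A number $\alpha>0$ is a *Wolfe step* if

$$\Delta\ge\sigma_1\alpha D\qquad\text{and}\qquad \varphi'(\alpha)\ge-\sigma_2D. \tag{2.1}$$

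Such steps exist because $\Phi\ge0$ [9, Lemma 3.1]. The following is Algorithm 3.1 of [12], with exponents below one also allowed. The decrease condition in [12] has $\sigma_1/2$ in place of $\sigma_1$, so it is included.

**Algorithm 2.1.**

*Step 1.* Choose $x_0$, $\delta\in(0,2]$, $\eta\in(0,1)$, $\sigma_1\in(0,1/2)$ and $\sigma_2\in(\sigma_1,1)$. Put $k=0$.

*Step 2.* Terminate if $g(x_k)=0$. Otherwise compute $d_k$ from (1.2) and (1.4).

*Step 3.* Take $\alpha_k=1$ if

$$\|F(x_k+d_k)\|\le\eta\|F(x_k)\|, \tag{2.2}$$

and otherwise let $\alpha_k$ be any Wolfe step.

*Step 4.* Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 2.

The values $\Phi(x_k)$ decrease strictly. If their limit is positive, then (2.2) holds only finitely often.

We write $N(x^*,b)$ for the closed ball of radius $b$ about $x^*$. We put $t=t(x)=\operatorname{dist}(x,X^*)$ and let $\bar x$ be a nearest point of $X^*$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote one-sided and two-sided inequalities up to positive constants. These constants may depend on the problem and the parameters, but not on $x$ or on the chosen Wolfe step. Estimates in terms of $k$ hold for large $k$, with constants that may depend on the sequence.

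**Assumption 2.1.** *The point $x^*$ is a local minimizer of $\Phi$ with $F(x^*)\ne0$, and for some $b>0$:*

*(a) $J$ is Lipschitz continuous on $N(x^*,b)$;*

*(b) the bound (1.3) holds on $N(x^*,b)$, and $\Phi$ is constant on $X^*\cap N(x^*,b)$.*

Put $E(x)=\Phi(x)-\Phi(x^*)$ and $E_k=E(x_k)$.

**Lemma 2.1.** *Let $E_k$ be any positive sequence decreasing to zero, let $\Delta_k=E_k-E_{k+1}$, and let $a>0$.*

*(i) If $\Delta_k\gtrsim E_k^{1+a}$, then $E_k\lesssim k^{-1/a}$.*

*(ii) If $\Delta_k\asymp E_k^{1+a}$, then $E_k\asymp k^{-1/a}$.*

*(iii) If $a<1$, then $\sum_{j\ge k}E_j^{a-1}\Delta_j\le E_k^a/a$.*

*Proof.* By the mean value theorem,

$$a\Delta_kE_k^{-1-a}\le E_{k+1}^{-a}-E_k^{-a}\le a\Delta_kE_{k+1}^{-1-a}.$$

Summation gives (i). It also gives (ii), since there $E_{k+1}/E_k\to1$. For (iii), bound the $j$th term by $\int_{E_{j+1}}^{E_j}s^{a-1}\,ds$. ∎

**Case 1: The error bound alone**

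**Lemma 2.2.** *Under Assumption 2.1, all $x\notin X^*$ near $x^*$ satisfy*

$$\|g\|\asymp t,\qquad E\asymp t^2,\qquad\lambda\asymp t^\delta,\qquad D\gtrsim t^2, \tag{2.3}$$

*and every Wolfe step at such a point satisfies*

$$\alpha\|d\|\lesssim t^{-1-\delta/2}\Delta,\qquad \Delta\gtrsim t^{2+\delta}. \tag{2.4}$$

*Proof.* Let $L>0$ be a Lipschitz constant of $g$ on $N(x^*,b)$. Since $\|\bar x-x^*\|\le2\|x-x^*\|$, we have $ct\le\|g\|\le Lt$ and $E=\Phi(x)-\Phi(\bar x)\le Lt^2/2$. Local minimality gives

$$\Phi(x^*)\le\Phi(x-g/L)\le\Phi(x)-\|g\|^2/(2L),$$

so $E\gtrsim t^2$. Moreover, $\lambda=\|g\|^\delta$ and $D\ge\|g\|^2/(\|J\|^2+\lambda)$. This proves (2.3).

Next, $D=\|Jd\|^2+\lambda\|d\|^2\ge\lambda\|d\|^2$. Combining this with $D\gtrsim t^2$ gives $D\gtrsim t\sqrt\lambda\,\|d\|$. The first part of (2.4) now follows from $\Delta\ge\sigma_1\alpha D$.

If $\alpha\|d\|\ge t$, the first part implies the second. Otherwise the step stays in $N(x^*,b)$, and (2.1) yields

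$$(1-\sigma_2)D\le\varphi'(\alpha)-\varphi'(0)\le L\alpha\|d\|^2\le L\alpha D/\lambda.$$

Hence $\alpha\gtrsim\lambda$ and $\Delta\gtrsim\lambda t^2\asymp t^{2+\delta}$. ∎

**Theorem 2.1.** *Let $\{x_k\}$ be an infinite sequence generated by Algorithm 2.1.*

*(i) If $\delta<2$ and Assumption 2.1 holds at an accumulation point $x^*$, then $x_k\to x^*$ and $\|x_k-x^*\|\lesssim E_k^{(2-\delta)/4}$.*

*(ii) If $\{x_k\}$ is bounded and Assumption 2.1 holds at every accumulation point, then $\operatorname{dist}(x_k,X^*)\lesssim k^{-1/\delta}$.*

*Proof.* In both cases $\Phi(x_k)$ has a positive limit, which is the value of $\Phi$ at every accumulation point. Thus $E_k$ decreases to zero, and all late steps are Wolfe steps.

(i) Put $a=(2-\delta)/4$. By Lemma 2.2, there are $b',C>0$ such that

$$\|x_{k+1}-x_k\|\le CE_k^{a-1}\Delta_k$$

whenever $k$ is large and $x_k\in N(x^*,b')$. Choose a large $K$ with $\|x_K-x^*\|+CE_K^a/a<b'$. By induction and Lemma 2.1(iii), all later iterates stay in this ball. The same lemma gives $\sum_{j\ge k}\|x_{j+1}-x_j\|\le CE_k^a/a$ for $k\ge K$, which proves (i).

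(ii) The accumulation points form a compact set. Finitely many open neighborhoods on which Lemma 2.2 holds cover this set, and their union contains all late iterates. Hence $\Delta_k\gtrsim E_k^{1+\delta/2}$ and $E_k\asymp t(x_k)^2$. Apply Lemma 2.1(i). ∎

**Case 2: The error bound with a kernel condition**

Write $H=\nabla^2\Phi$.

**Assumption 2.2.** *The map $F$ has a Lipschitz continuous second derivative near $x^*$, and all $z\in X^*$ near $x^*$ satisfy*

$$\operatorname{rank}J(z)=\operatorname{rank}J(x^*),\qquad \ker J(z)\subseteq\ker H(z).$$

The rank is restricted only on $X^*$. If it is constant on a full neighborhood, the inclusion is automatic. Indeed, the orthogonal projector $P(x)$ onto $\ker J(x)$ is then differentiable, and differentiating $P(x)g(x)=0$ at $z$ gives $P(z)H(z)=0$.

The assumption also covers the nonzero-residual test problem of [3] and [12, Example 4.1]. There $J^TJ=H=\operatorname{diag}(2\xi^2,0)$ at the minimizers $(0,\xi)$, $\xi\ne0$.

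**Lemma 2.3.** *Under Assumptions 2.1 and 2.2, all $x\notin X^*$ near $x^*$ satisfy*

$$\|Jd\|\lesssim t,\qquad \|d\|\lesssim\ell:=t+t^{2-\delta}, \tag{2.5}$$

*and every Wolfe step at such a point satisfies $\alpha\gtrsim\min\{1,t^{2\delta-3}\}$.*

*Proof.* By the rank condition, the nonzero singular values of $J(z)$ are bounded away from zero for $z\in X^*$ near $x^*$. Hence the component of a vector $v$ orthogonal to $\ker J(z)$ has norm $\lesssim\|J(z)v\|$. Since $H(z)$ is symmetric and vanishes on this kernel,

$$\|H(z)v\|\lesssim\|J(z)v\|,\qquad |v^TH(z)v|\lesssim\|J(z)v\|^2.$$

For any $x'$ near $x^*$, take $z$ to be a nearest point of $X^*$. Lipschitz continuity of $J$ and $H$ gives

$$\|H(x')v\|\lesssim\|J(x')v\|+t(x')\|v\|, \tag{2.6}$$

$$|v^TH(x')v|\lesssim\|J(x')v\|^2+t(x')\|v\|^2. \tag{2.7}$$

Since $g=H(x)(x-\bar x)+O(t^2)$, (2.6) implies

$$|v^Tg|\lesssim t\|Jv\|+t^2\|v\|. \tag{2.8}$$

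Let $v_1,\dots,v_n$ be an orthonormal eigenbasis of $J^TJ$, and let $s_i=\|Jv_i\|$. Then $v_i^Td=-v_i^Tg/(s_i^2+\lambda)$. The singular values of $J(x)$ and $J(\bar x)$ differ by $O(t)$, so either $s_i\gtrsim1$ or $s_i\lesssim t$. In the first case, $|v_i^Td|\lesssim t$. In the second, (2.8) gives $|v_i^Td|\lesssim t^{2-\delta}$, and hence $s_i|v_i^Td|\lesssim t^{3-\delta}\le t$. This proves (2.5).

Put

$$\bar\alpha=\min\{1,t/\ell^2\}\asymp\min\{1,t^{2\delta-3}\},$$

and consider $x'=x+\alpha d$ with $0\le\alpha\le\bar\alpha$. Then $\alpha^2\|d\|^2\le\alpha\|d\|^2\lesssim t$, so $x'$ is near $x^*$. Since $\ell\lesssim1$, (2.5) and (2.6) give $\|H(x)d\|\lesssim t$. Using (1.3) at $x'$, we obtain

$$t(x')\lesssim\|g(x')\|\lesssim\|g\|+\alpha\|H(x)d\|+\alpha^2\|d\|^2\lesssim t.$$

Also, $\|J(x')d\|\lesssim\|Jd\|+\alpha\|d\|^2\lesssim t$. Therefore (2.7) gives

$$|\varphi''(\alpha)|\lesssim t^2+t\ell^2\lesssim t^2/\bar\alpha\qquad(0\le\alpha\le\bar\alpha).$$

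A Wolfe step $\alpha\le\bar\alpha$ must then satisfy

$$t^2\lesssim(1-\sigma_2)D\le\varphi'(\alpha)-\varphi'(0)\lesssim\alpha t^2/\bar\alpha.$$

Hence every Wolfe step satisfies $\alpha\gtrsim\bar\alpha$. ∎

**Theorem 2.2.** *Let $\{x_k\}$ be an infinite bounded sequence generated by Algorithm 2.1, and let Assumptions 2.1 and 2.2 hold at every accumulation point.*

*(i) If $0<\delta\le3/2$, then $E_k\to0$ Q-linearly and $\{x_k\}$ converges R-linearly.*

*(ii) If $3/2<\delta\le2$, then $\operatorname{dist}(x_k,X^*)\lesssim k^{-1/(2\delta-3)}$.*

*(iii) If $3/2<\delta<2$, then $\{x_k\}$ has a limit $x^*$, and $\|x_k-x^*\|\lesssim k^{-(2-\delta)/(2\delta-3)}$.*

*Proof.* By the covering argument in Theorem 2.1(ii), Lemmas 2.2 and 2.3 apply to all late iterates with uniform constants. Since $\Delta\ge\sigma_1\alpha D\gtrsim\alpha t^2$, we have

$$\Delta_k\gtrsim E_k\min\{1,E_k^{(2\delta-3)/2}\}.$$

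For $\delta\le3/2$ this is Q-linear convergence of $E_k$, and Theorem 2.1(i) gives the rest of (i). For $\delta>3/2$, Lemma 2.1(i) gives (ii).

In case (iii), (2.5) yields

$$\alpha\|d\|\lesssim t^{-2}\Delta\, t^{2-\delta}\asymp E^{-\delta/2}\Delta.$$

By Lemma 2.1(iii), $\|x_k-x^*\|\lesssim E_k^{1-\delta/2}\asymp t(x_k)^{2-\delta}$. Now use (ii). ∎

For $\delta<2$, Theorem 2.1(i) shows that it suffices to impose the assumptions at one accumulation point.

## 3. Slow convergence of the adaptive LM method at isolated minimizers

If $m=n$, then $J$ is singular at every stationary point with nonzero residual, because $J^TF=0$. We show that a rank deficiency of one at a nondegenerate minimizer already permits the rate of Theorem 2.1(ii).

**Theorem 3.1.** *Let $n\ge2$, and let $F$ be twice continuously differentiable near a stationary point $x^*$. Suppose that $H(x^*)$ is positive definite and $\operatorname{rank}J(x^*)=n-1$. Fix any parameters of Algorithm 2.1, and if $\delta=2$ assume also that $x^*$ is a global minimizer of $\Phi$. Then Assumption 2.1 holds at $x^*$, and every neighborhood of $x^*$ contains a sequence generated by the algorithm, with suitably chosen Wolfe steps, such that*

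$$\|x_k-x^*\|\asymp k^{-1/\delta}.$$

*Proof.* Write $H_*=H(x^*)$. If $F(x^*)$ were zero, then $H_*=J(x^*)^TJ(x^*)$ would be singular. So $F(x^*)\ne0$, and Assumption 2.1 follows from positive definiteness. Near $x^*$ we have $t=\|x-x^*\|$. All $o(\cdot)$ terms below are uniform as $t\to0$.

Near $x^*$, the smallest eigenvalue $s(x)^2$ of $J^TJ$ is simple and has a continuously differentiable unit eigenvector $v(x)$. The other eigenvalues are bounded away from zero. The singular value $s$ is Lipschitz continuous and vanishes at $x^*$. Put $v_*=v(x^*)$, $h=v_*^TH_*v_*$, and

$$\mu=s^2+\lambda,\qquad \xi=v^Tg,\qquad g_\perp=g-\xi v,\qquad Q=g_\perp^T(J^TJ+\lambda I)^{-1}g_\perp.$$

Then

$$\mu\asymp t^\delta,\qquad Q\asymp\|g_\perp\|^2,\qquad d=-\frac\xi\mu v+O(t),\qquad D=\frac{\xi^2}\mu+Q. \tag{3.1}$$

We shall keep the iterates on the set

$$\Sigma=\{x\ne x^*\text{ near }x^*:\ \xi^2=\mu Q\}.$$

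This set meets every small sphere about $x^*$. Indeed, at the two points of the sphere in the directions $\pm H_*^{-1}v_*$, the function $\xi$ has opposite signs and $\xi^2>\mu Q$. A path on the sphere joining them contains a zero of $\xi$, where $\xi^2<\mu Q$. The path therefore meets $\Sigma$.

Let $x\in\Sigma$. Since $\xi^2+\|g_\perp\|^2\asymp t^2$, we have

$$\|g_\perp\|\asymp t,\qquad |\xi|\asymp t\sqrt\mu,\qquad D=2\xi^2/\mu.$$

In particular, $\xi=o(t)$ and $\mu t=o(|\xi|)$. For $0\le\omega\le2$, put $\alpha=2\omega\mu/h$ and $x_\omega=x+\alpha d$. By (3.1),

$$x_\omega-x=-\frac{2\omega\xi}{h}\,(v_*+o(1)),\qquad \varphi''(\alpha)=\frac{h\xi^2}{\mu^2}\,(1+o(1)).$$

Integration gives

$$\varphi'(\alpha)=-D(1-\omega+o(1)),\qquad \Delta=\alpha D(1-\omega/2+o(1)). \tag{3.2}$$

Fix $0<\epsilon<\min\{1/2,\sigma_2,1-2\sigma_1\}$. For small $t$, every $\omega\in[1-\epsilon,1+\epsilon]$ gives a Wolfe step.

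Next,

$$g(x_\omega)=g-\frac{2\omega\xi}{h}(H_*v_*+o(1)),\qquad v(x_\omega)=v+O(|\xi|).$$

It follows that $\xi(x_\omega)=\xi(1-2\omega+o(1))$ and $g_\perp(x_\omega)=g_\perp+o(t)$. The matrix $(J^TJ+\lambda I)^{-1}(I-vv^T)$ tends to the pseudoinverse of $J(x^*)^TJ(x^*)$, so $Q(x_\omega)=Q(1+o(1))$. Furthermore,

$$\|g(x_\omega)\|=\|g\|(1+o(1)),\qquad s(x_\omega)^2-s^2=O(t|\xi|)=o(\mu),$$

so $\mu(x_\omega)=\mu(1+o(1))$. Consequently,

$$\frac{\xi(x_\omega)^2}{\mu(x_\omega)Q(x_\omega)}=(2\omega-1)^2+o(1).$$

For small $t$, this ratio is less than one at $\omega=1-\epsilon$ and greater than one at $\omega=1+\epsilon$. By continuity, some Wolfe step leads from $x$ to another point of $\Sigma$. It has length $o(t)$, and (3.2) gives

$$\Delta\asymp\xi^2\asymp t^{2+\delta}\asymp E^{1+\delta/2}. \tag{3.3}$$

The test (2.2) fails at all points of $\Sigma$ close to $x^*$. For $\delta<2$, this is because $\|d\|\lesssim t^{1-\delta/2}\to0$ and $F(x^*)\ne0$. For $\delta=2$, it follows from global minimality.

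Choose $b$ so small that these conclusions hold on $N(x^*,b)$, the steps have length at most $t$, and $E\asymp t^2$ on $N(x^*,2b)$. Take $x_0\in\Sigma$ so close to $x^*$ that

$$\{x\in N(x^*,2b):E(x)\le E(x_0)\}\subseteq N(x^*,b).$$

The construction can then be repeated indefinitely inside $N(x^*,b)$. By (3.3), $E_k\to0$, and Lemma 2.1(ii) gives $E_k\asymp k^{-2/\delta}$. ∎

The theorem applies, for every $\delta\in(0,2]$ and $\rho>0$, to $F(\zeta_1,\zeta_2)=(\zeta_1,\ \rho+\zeta_2^2)^T$ at the origin.

## 4. A polynomial example

In Section 3 we selected the Wolfe steps. The next example attains the sublinear rates of Theorem 2.2 however the steps are selected.

**Example 4.1.** *For $x=(\zeta_1,\zeta_2,w)\in\mathbb R^3$ and $\rho>0$, put*

$$u=\tfrac12(\zeta_1^2+\zeta_2^2-1),\qquad q=u^2+uw+w^2,$$

*and define*

$$F_\rho(x)=\big(\zeta_1u-\zeta_2w,\ \ \zeta_2u+\zeta_1w,\ \ \rho+q\big)^T. \tag{4.1}$$

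*Let $\Gamma$ be the unit circle $\{u=w=0\}$.*

Write $\zeta=\zeta_1+i\zeta_2=r\exp(i\theta)$, and let

$$y=(u,w)^T,\qquad y^\perp=(-w,u)^T,\qquad e=(1,0)^T.$$

The first two components of $F_\rho$ are the real and imaginary parts of $\zeta(u+iw)$. Hence $\Phi(x)=f(y)$, where

$$f(y)=\tfrac12(1+2u)\|y\|^2+\tfrac12(\rho+q)^2.$$

Since $1+2u=r^2\ge0$, every $x\in\mathbb R^3$ satisfies

$$E(x):=\Phi(x)-\rho^2/2\ge\rho q\ge\rho\|y\|^2/2. \tag{4.2}$$

Thus $\Phi$ has bounded level sets, and $\Gamma$ is its set of global minimizers. Moreover,

$$\gamma:=\nabla f(y)=Ay+O(\|y\|^2),\qquad A=\nabla^2f(0)=I+\rho\begin{pmatrix}2&1\\1&2\end{pmatrix}. \tag{4.3}$$

The eigenvalues of $A$ are $1+\rho$ and $1+3\rho$. Since $\|g\|^2=r^2\gamma_1^2+\gamma_2^2$, we have $\|g\|\asymp\|y\|\asymp\operatorname{dist}(x,\Gamma)$ near $\Gamma$. Assumption 2.1 therefore holds at every point of $\Gamma$.

For a vector $d$ with radial, angular and vertical components $d_r$, $\tau$ and $d_w$, put $p=(rd_r,d_w)^T$. This is the derivative of $y$ along $d$. Differentiating $\zeta(u+iw)$ and removing the unit factor $\exp(i\theta)$, we obtain

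$$\|Jd\|^2=\|Bp+\tau y^\perp\|^2+(\nabla q^Tp)^2,\qquad B=rI+r^{-1}ye^T, \tag{4.4}$$

where $\nabla q$ is the gradient with respect to $y$. We also have

$$g^Td=\gamma^Tp,\qquad \|d\|^2=r^{-2}p_1^2+p_2^2+\tau^2. \tag{4.5}$$

On $\Gamma$, $\|Jd\|=\|p\|$ and $d^THd=p^TAp$. Thus $\ker J$ and $\ker H$ both equal the tangent line of $\Gamma$, and Assumption 2.2 holds as well.

The starting points will be taken from the nonempty open set

$$W_\varepsilon=\{x:\ 2|w|<u,\ E(x)<\varepsilon\},$$

whose closure contains $\Gamma$. On this set, $u\le\|y\|\le1.12u$. By (4.2), $u\to0$ uniformly as $\varepsilon\to0$. For small $\varepsilon$ we therefore have $t\asymp u$, $E\asymp u^2$ and $\lambda\asymp u^\delta$ on $W_\varepsilon$.

In the next two lemmas we fix

$$3/2<\delta\le2,\qquad 0<\rho\le(1-\sigma_2)/50, \tag{4.6}$$

and then take $\varepsilon$ sufficiently small. The first lemma shows that the LM direction is almost tangent to the circle, although the gradient has no angular component.

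**Lemma 4.1.** *At every $x\in W_\varepsilon$, the LM direction satisfies*

$$0<\tau\asymp u^{2-\delta},\qquad \|p+y\|\le5\rho u, \tag{4.7}$$

*and*

$$D\asymp u^2,\qquad 0<\gamma_1\asymp u,\qquad D/\gamma_1\ge3u/4. \tag{4.8}$$

*Proof.* The direction minimizes $g^Td+\frac12\|Jd\|^2+\frac\lambda2\|d\|^2$. Put

$$\nu=Bp+\tau y^\perp,\qquad M=\nabla q\nabla q^T+\lambda\operatorname{diag}(r^{-2},1).$$

By (4.4) and (4.5), the optimality conditions in $p$ and $\tau$ are

$$B^T\nu+Mp=-\gamma,\qquad \lambda\tau=-\nu^Ty^\perp.$$

Substituting $p=B^{-1}(\nu-\tau y^\perp)$ into the first condition gives

$$(B^T+MB^{-1})\nu=-\gamma+\tau MB^{-1}y^\perp.$$

Since $B=I+O(u)$ and $M=O(u)$, it follows that $\nu=-Ay+O((1+|\tau|)u^2)$. The second condition becomes

$$\lambda\tau=\rho(u^2-w^2)+O((1+|\tau|)u^3). \tag{4.9}$$

Because $\|g\|^2=\|Ay\|^2(1+O(u))$, we have $\lambda\ge\|g\|^2\ge(1+\rho)u^2$ for small $\varepsilon$. Thus (4.9) first shows that $\tau=O(1)$. As $\frac34u^2\le u^2-w^2\le u^2$, it then gives $0<\tau\le\rho$ and $\tau\asymp u^{2-\delta}$.

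Now $p=-Ay-\tau y^\perp+O(u^2)$ and $\|A-I\|=3\rho$. Hence

$$\|p+y\|\le4\rho\|y\|+O(u^2)\le5\rho u,$$

which proves (4.7). Similarly, (4.3) gives $\|\gamma-y\|\le4\rho u$. Consequently,

$$D=-\gamma^Tp\ge(1-9\rho-20\rho^2)\|y\|^2,\qquad |\gamma_1-u|\le4\rho u.$$

Since $\rho\le1/50$, we get $D\ge0.81u^2$ and $0.92u\le\gamma_1\le1.08u$. Together with $D\le\|\gamma\|\|p\|\lesssim u^2$, this proves (4.8). ∎

A long move along a tangent line leaves the circle, so the line search must take a short step.

**Lemma 4.2.** *Every Wolfe step at $x\in W_\varepsilon$ satisfies*

$$\alpha\asymp u^{2\delta-3},\qquad\Delta\asymp u^{2\delta-1},\qquad x+\alpha d\in W_\varepsilon.$$

*Proof.* The value of $y$ at $x+\alpha d$ is exactly

$$y_\alpha=y+\alpha p+\tfrac12\alpha^2\kappa e,\qquad \kappa=\tau^2+d_r^2.$$

By (4.7), $\kappa\asymp u^{4-2\delta}$. Put

$$\alpha_*=\frac D{\kappa\gamma_1}\asymp u^{2\delta-3},\qquad\omega=\frac\alpha{\alpha_*}.$$

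Since $\delta>3/2$, $\alpha_*$ tends to zero with $\varepsilon$. We may assume $\alpha_*<1/2$.

For small $\varepsilon$, the function $f$ is convex on the disc $\|y\|^2\le2\varepsilon/\rho$. If $\alpha$ is any step with $\Delta>0$, however long, then (4.2) places both $y$ and $y_\alpha$ in this disc. Therefore

$$0<\Delta\le-\gamma^T(y_\alpha-y)=\alpha D(1-\omega/2). \tag{4.10}$$

In particular, $\omega<2$ and $\alpha<1$.

For all $0\le\omega\le2$, we have $\alpha\kappa=\omega D/\gamma_1=O(u)$. Hence $\nabla f(y_\alpha)=\gamma+O(\alpha u)$, and

$$\varphi'(\alpha)=\nabla f(y_\alpha)^T(p+\alpha\kappa e)=-D\big(1-\omega+O(\alpha_*)\big). \tag{4.11}$$

For small $\varepsilon$, the second condition in (2.1) thus forces

$$\omega\ge0.9(1-\sigma_2)\ge45\rho. \tag{4.12}$$

This proves $\alpha\asymp\alpha_*$. By (2.1) and (4.10), $\Delta\asymp\alpha D\asymp u^{2\delta-1}$.

Since $E$ decreases, it remains to check that the linear forms $\psi_\pm(y)=u\pm2w$ stay positive. From (4.8) and (4.12),

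$$\tfrac12\alpha\kappa=\frac{\omega D}{2\gamma_1}\ge16\rho u.$$

On the other hand, (4.7) gives $|\psi_\pm(p+y)|\le5\sqrt5\,\rho u<12\rho u$. Hence

$$\psi_\pm(y_\alpha)=(1-\alpha)\psi_\pm(y)+\alpha\Big(\psi_\pm(p+y)+\tfrac12\alpha\kappa\Big)>0.$$

Thus $x+\alpha d\in W_\varepsilon$. ∎

**Theorem 4.1.** *Fix parameters of Algorithm 2.1 and a number $\rho$ satisfying (4.6). There is $\varepsilon>0$ such that, for the system (4.1), every $x_0\in W_\varepsilon$ and every choice of Wolfe steps produce an infinite sequence with*

$$\operatorname{dist}(x_k,X^*)\asymp\|g(x_k)\|\asymp k^{-1/(2\delta-3)}. \tag{4.13}$$

*If $\delta<2$, the sequence converges to some $x^*\in\Gamma$, and*

$$\|x_k-x^*\|\asymp k^{-(2-\delta)/(2\delta-3)}.$$

*If $\delta=2$, its set of accumulation points is the whole circle $\Gamma$.*

*Proof.* Take $\varepsilon$ small enough for Lemmas 4.1 and 4.2, and such that $\eta\sqrt{\rho^2+2\varepsilon}<\rho$. Since $\|F_\rho\|\ge\rho$ everywhere, the test (2.2) fails throughout $W_\varepsilon$. By Lemma 4.2, all iterates remain in $W_\varepsilon$, where $g\ne0$, and

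$$\Delta_k\asymp E_k^{1+(2\delta-3)/2}.$$

Thus $E_k\to0$, and Lemma 2.1(ii) gives $u_k\asymp k^{-1/(2\delta-3)}$. This proves (4.13).

One step replaces $\zeta$ by $(r+\alpha d_r+i\alpha\tau)\exp(i\theta)$. The polar angles can therefore be chosen so that

$$\theta_{k+1}-\theta_k=\arctan\frac{\alpha_k\tau_k}{r_k+\alpha_kd_{r,k}}\asymp u_k^{\delta-1}\asymp k^{-1-(2-\delta)/(2\delta-3)},$$

and all these increments are positive.

If $\delta<2$, the angles have a limit $\theta_\infty$, and $\theta_\infty-\theta_k\asymp k^{-(2-\delta)/(2\delta-3)}$. This quantity dominates the distance to $\Gamma$, which gives the stated rate for the iterates.

If $\delta=2$, the increments are of order $1/k$. They tend to zero while $\theta_k\to\infty$, so every angle modulo $2\pi$ is approached along a subsequence. Since $\operatorname{dist}(x_k,\Gamma)\to0$, the accumulation set is $\Gamma$. ∎

**Remark 4.1.** The result also covers exact line search and backtracking. Integrating (4.11) gives $\Delta=\alpha D(1-\omega/2+O(\alpha_*))$ for $\omega\le2$. By (4.10) and (4.11), an exact minimizer along the ray has $\omega=1+O(\alpha_*)$, so it is a Wolfe step. For Armijo backtracking from $\alpha=1$ with factor $\beta\in(0,1)$, all trials with $\omega\ge2$ are rejected and all trials with $\omega\le1$ are acceptable. The accepted step thus has $\beta\le\omega<2$. If $\rho\le\beta/50$, this replaces (4.12), and the proofs are unchanged.

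**Remark 4.2.** For $\rho=0$, the circle $\Gamma$ is the zero set of (4.1), and (4.3) still gives the error bound. The local quadratic convergence theory of [12] then applies for all $\delta\in[1,2]$. For $\delta>3/2$, adding an arbitrarily small positive constant to one equation changes the rate to (4.13), with the same set of minimizers. Also, $J(x)^TF_\rho(z)=\rho\nabla_xq$ for $z\in\Gamma$. The small-residual condition $\|J(x)^TF(z)\|\le\sigma\|x-z\|$ of [3, 7] therefore holds near $\Gamma$ with $\sigma$ as small as desired.

**Remark 4.3.** Theorem 3.1 of [12] states that all accumulation points are stationary, which agrees with Theorem 4.1. Its proof also asserts that the whole sequence converges. For $\delta=2$, Theorem 4.1 shows that this stronger assertion fails, even for polynomial systems with bounded level sets that satisfy (1.3) near their global minimizers.

## 5. Conclusions

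The exponents $\delta\in[1,2]$ share one local rate at zeros of $F$, but they behave differently at nonzero-residual minimizers. Under Assumption 2.1 alone, the worst-case rate over admissible Wolfe steps is exactly $k^{-1/\delta}$. Under Assumptions 2.1 and 2.2, an exponent in $(0,2]$ guarantees linear convergence if and only if $\delta\le3/2$, and above this threshold the worst-case rate is exactly $k^{-1/(2\delta-3)}$. In both settings, convergence of the iterates is guaranteed precisely for $\delta<2$. Within the range proposed in [12], these results favor $\delta\le3/2$ whenever the system may be inconsistent.
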